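\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm, amsmath, amssymb, booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\gw}{\mathrm{gw}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Semidefinite Programming with Subgraph GNNs: A Study on Sufficient versus Necessary Expressive Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) are increasingly used as surrogates for semidefinite programming (SDP) solvers. Message passing is too weak for this task, while second-order folklore GNNs (2-FGNNs) succeed at a cubic cost per layer. How much of their power is needed has remained open. We first prove that node-anchored Subgraph GNNs solve every linear SDP, with no regularity assumption and in linear working memory, provided the anchored copies share one number per constraint. We then find the exact requirement for the two standard SDP relaxations on graphs. Homomorphism counts from a minor-closed class determine the Goemans--Williamson bound \emph{if and only if} the class contains every cactus. They determine the Lov\'asz number \emph{if and only if} it contains every outerplanar graph, and otherwise they cannot approximate it within a factor $n^{o(1)}$. In particular, spectral invariant GNNs and Subgraph GNNs with any fixed number of independent anchors fail on both relaxations, and the strongest node-based Subgraph GNNs on the input graph compute the first but not the second.
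\end{abstract}

\section{Introduction}

Many of the best efficiently computable bounds in combinatorial optimization come from \textbf{semidefinite programming (SDP)}. The classical examples are the Goemans--Williamson bound for Max-Cut~\citep{gw95} and the Lov\'asz number for Maximum Independent Set~\citep{lovasz79}. These bounds are expensive, especially inside Branch-and-Bound, which motivates predicting them with \textbf{Graph Neural Networks (GNNs)}.

A network can only learn a function that it can represent. For linear programs, message-passing GNNs (MPNNs) are expressive enough~\citep{chen23}. For SDPs, Qian and Morris~\citep{qm26} showed that standard architectures fail and that one of \textbf{second-order folklore (2-FGNN)} type succeeds. Such a network updates each matrix entry from a whole row and column, so a layer takes cubic time. Chen et al.~\citep{chen26} designed a sparser architecture for the special case of Max-Cut. (Networks with random initial vectors, as in~\citep{yau24}, form a different model, which we do not consider.) These results leave open the question of \emph{exactly how much expressive power an SDP requires}.

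There is a standard scale on which to ask this question. The power of an architecture is described by the class of graphs whose \textbf{homomorphism counts} it sees~\citep{zhang24}. This class consists of the forests for MPNNs, and of the graphs of treewidth at most two for 2-FGNNs~\citep{dvorak10,dgr18}. Many architectures lie in between. The closest earlier results on this scale concern sufficiency. Man\v{c}inska, Roberson and Varvitsiotis~\citep{mrv24} studied a semidefinite relaxation of graph isomorphism that preserves the Lov\'asz number, and Roberson and Seppelt~\citep{rs24} characterized that relaxation by outerplanar homomorphism counts. We know of no matching necessary condition for any SDP bound.

Our starting point is an idea of Zhou, Wang and Li~\citep{zwl25}. Strong branching was known to be representable by 2-FGNNs~\citep{chen24}. They observed that it splits into one message-passing computation per variable, so that \textbf{node-anchored Subgraph GNNs} suffice. We show that an SDP splits in the same way once its dual multipliers are fixed: each \emph{column} of the primal matrix is an anchored message-passing computation. Unrolling this computation produces cacti for Max-Cut and outerplanar graphs for the Lov\'asz number. Most of the paper is the proof that neither class can be avoided. Our contributions are as follows.
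\begin{itemize}
    \item \textbf{Sufficiency:} A Subgraph GNN of constant width with shared constraint features approximates the optimal value and the least-norm optimal solution of every SDP (Theorem~\ref{thm:network}). For an $n\times n$ matrix variable, $m$ constraints and $E$ non-zero coefficients, it takes $O(n(n+E))$ time per layer and $O(n+m+E)$ working memory.
    \item \textbf{Exact Characterization:} Among all minor-closed classes, the Goemans--Williamson bound is determined by exactly those that contain the cacti, and the Lov\'asz number by exactly those that contain the outerplanar graphs (Theorem~\ref{thm:main}).
    \item \textbf{Existing Architectures:} We decide which of the two bounds can be computed by independent anchored copies, by spectral invariant GNNs, and by the strongest node-based Subgraph GNNs (Corollary~\ref{cor:arch}).
\end{itemize}

\section{Preliminaries}

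\subsection{Semidefinite programming}

\begin{definition}[Semidefinite program]
    Given symmetric matrices $C,A_1,\ldots,A_m\in\mathbb{R}^{n\times n}$ and $b\in\mathbb{R}^m$, the associated \textbf{SDP} is
    \begin{align}
        \opt=\inf\{\ip{C}{X}: \ip{A_k}{X}=b_k\ (k=1,\ldots,m),\ X\succeq0\}.\label{eq:sdp}
    \end{align}
\end{definition}

Thus $\opt=+\infty$ for infeasible problems and $\opt=-\infty$ for unbounded ones. When the infimum is attained, $X^*$ denotes the unique optimal solution of least Frobenius norm $\|\cdot\|$.

\begin{definition}[Two relaxations]
    Let $G$ be a graph with adjacency matrix $A$, and let $J$ be the all-ones matrix. The \textbf{Goemans--Williamson bound} and the \textbf{Lov\'asz number} of $G$ are
    \begin{align}
        \gw(G)&=\max\{\tfrac14\ip{A}{J-X}: X_{vv}=1\ (v\in V(G)),\ X\succeq0\},\label{eq:gw}\\
        \vartheta(G)&=\max\{\ip{J}{X}: \tr X=1,\ X_{uv}=0\ (uv\in E(G)),\ X\succeq0\}.\label{eq:theta}
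    \end{align}
\end{definition}

We use two facts from~\citep{lovasz79}. The number $\vartheta(G)$ is at least the independence number of $G$, and $\vartheta(G\boxtimes H)=\vartheta(G)\vartheta(H)$, where $\boxtimes$ is the strong product.

\subsection{A brief review of homomorphism counts and minors}

Graphs are finite, simple and unlabeled unless stated otherwise. The set of edges at a vertex $v$ is $\partial(v)$. A \textbf{block} is a maximal 2-connected subgraph or a bridge.

A \textbf{model} of $K$ in $F$ assigns to the vertices of $K$ disjoint connected \textbf{branch sets} in $F$, such that adjacent vertices receive sets joined by an edge. If a model exists, $K$ is a \textbf{minor} of $F$. A \textbf{cactus} is a connected graph whose blocks are edges or cycles. A graph is \textbf{outerplanar} if it can be drawn with its vertices on a circle and its edges as non-crossing chords. Every cactus is outerplanar.

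\begin{definition}[Determination]
    Let $\hom(F,G)$ be the number of homomorphisms from $F$ to $G$. For a class $\mathcal{F}$, write $G\equiv_{\mathcal{F}}H$ if $\hom(F,G)=\hom(F,H)$ for all $F\in\mathcal{F}$. The class \textbf{determines} a graph parameter $f$ if $G\equiv_{\mathcal{F}}H$ implies $f(G)=f(H)$.
\end{definition}

We use Menger's theorem in the following form. In a 2-connected graph, any two vertex sets of size at least two are joined by two disjoint, possibly trivial, paths that meet each set only in their corresponding ends.

\section{Theoretical results}

\subsection{Subgraph neural networks for SDPs}

Put $A_0=C$ and $b_0=0$. We represent \eqref{eq:sdp} by \textbf{index nodes} $j=1,\ldots,n$, \textbf{constraint nodes} $k=0,\ldots,m$, and the list of the $E$ non-zero entries $(A_k)_{ji}$. There are no nodes for the $n^2$ entries of $X$.

\begin{definition}[Subgraph GNNs with shared constraint features]\label{def:network}
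    The network initializes $s_k=p^0(b_k,1_{k=0})$ and runs a fixed number of rounds.
    \begin{itemize}
        \item In each round, for every anchor $j'$, it sets $t^0_{jj'}=q^0(1_{j=j'})$ and computes, for $l=1,\ldots,L$,
        \begin{align}
            t^l_{jj'}=q^l\Big(t^{l-1}_{jj'},\sum_{k,i:\,(A_k)_{ji}\ne0}g^l\big(t^{l-1}_{ij'},s_k,(A_k)_{ji}\big)\Big).\label{eq:layer}
        \end{align}
        \item Between rounds, it updates the constraint features by
        \begin{align}
            s_k\leftarrow p\Big(s_k,\sum_{j,j':\,(A_k)_{jj'}\ne0}f\big(t^L_{jj'},(A_k)_{jj'}\big)\Big).\label{eq:share}
        \end{align}
        \item After the last round, it outputs $\widehat X_{jj'}=r(t^L_{jj'})$ and $\widehat\opt=\sum_k r_1(s_k)+\sum_{j,j'}r_2(t^L_{jj'})$.
    \end{itemize}
    All the functions appearing here are learnable.
\end{definition}

Within a round the anchored copies are independent MPNNs, as in~\citep{zwl25}, so a layer \eqref{eq:layer} takes $O(n(n+E))$ time. The copies keep no state between rounds. They can therefore be evaluated one after another, accumulating the sums in \eqref{eq:share} and emitting $\widehat X$ column by column. At constant width, inference needs $O(n+m+E)$ working memory.

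\subsection{Subgraph GNNs provably solve SDPs}

\begin{theorem}\label{thm:network}
    Let $\mathcal{D}$ be a finite set of SDPs and let $\delta>0$. There is a network as in Definition~\ref{def:network}, with features of dimension at most three and polynomial update functions, such that on every instance in $\mathcal{D}$:
    \begin{enumerate}
        \item[(a)] $|\widehat\opt-\opt|<\delta$ if $\opt$ is finite, $\widehat\opt>1/\delta$ if $\opt=+\infty$, and $\widehat\opt<-1/\delta$ if $\opt=-\infty$;
        \item[(b)] $\|\widehat X-X^*\|<\delta$ if the optimum is attained.
    \end{enumerate}
\end{theorem}

The proof uses dual ascent for semidefinite least squares, an approach found in Malick~\citep{malick04}. We include its analysis because we assume no constraint qualification. Let $\mathcal{A}X=(\ip{A_k}{X})_{k=1}^m$, and let $M_+$ be the projection of a symmetric matrix $M$ onto the semidefinite cone. For $\tau>0$ put
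\begin{align*}
    M(y)=\sum_{k=1}^m y_kA_k-\tau C,\qquad d(y)=\ip{b}{y}-\tfrac12\|M(y)_+\|^2.
\end{align*}
Let $v_\tau$ be the minimum of $\tau\ip{C}{X}+\frac12\|X\|^2$ over the feasible set of \eqref{eq:sdp}. It is $+\infty$ if that set is empty, and is otherwise attained at a unique $X_\tau$.

\begin{lemma}\label{lem:ascent}
    Let $\eta>0$ satisfy $\eta\|\mathcal{A}\|^2\leqslant1$, and define
    \begin{align}
        y^0=0,\qquad y^{t+1}=y^t+\eta\big(b-\mathcal{A}M(y^t)_+\big).\label{eq:ascent}
    \end{align}
    As $t\to\infty$ we have $d(y^t)\to v_\tau$, and $M(y^t)_+\to X_\tau$ if the problem is feasible. As $\tau\to\infty$ we have $v_\tau/\tau\to\opt$, and $X_\tau\to X^*$ if the optimum is attained.
\end{lemma}

\begin{proof}
    The Lagrangian of the regularized problem is $\ip{b}{y}+\frac12\|X-M(y)\|^2-\frac12\|M(y)\|^2$. Its minimum over $X\succeq0$ is $d(y)$, attained at $M(y)_+$. As a function of $b$, the value $v_\tau$ is proper and convex. It is lower semicontinuous because the regularized objective has compact sublevel sets. The Fenchel--Moreau theorem therefore gives $\sup d=v_\tau$, also when $v_\tau=+\infty$.

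    The function $d$ is concave, and its gradient $b-\mathcal{A}M(y)_+$ is $(1/\eta)$-Lipschitz. Hence, for every $y$,
    \begin{align*}
        d(y^{t+1})\geqslant d(y)+\tfrac1{2\eta}\big(\|y^{t+1}-y\|^2-\|y^t-y\|^2\big).
    \end{align*}
    Taking $y=y^t$ shows that $d(y^t)$ is non-decreasing. Summing then gives $d(y^t)\geqslant d(y)-\|y\|^2/(2\eta t)$, so $d(y^t)\to v_\tau$. In the feasible case, strong convexity of the Lagrangian gives $\frac12\|X_\tau-M(y^t)_+\|^2\leqslant v_\tau-d(y^t)\to0$.

    Finally, $v_\tau/\tau$ is the infimum of $\ip{C}{X}+\|X\|^2/(2\tau)$ over the feasible set, which tends to $\opt$. If $X^*$ exists, comparing it with $X_\tau$ gives $\|X_\tau\|\leqslant\|X^*\|$ and $\ip{C}{X_\tau}\leqslant\opt+\|X^*\|^2/(2\tau)$. So $X_\tau$ is bounded and its only limit point is $X^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
    Fix $\eta$ small enough for all of $\mathcal{D}$. By Lemma~\ref{lem:ascent} we can choose $\tau$, and then $T$, so that $d(y^T)/\tau$ and $M(y^T)_+$ satisfy (a) and (b) on all of $\mathcal{D}$.

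    Take a compact interval whose interior contains the spectra of the finitely many matrices $M(y^t)$ with $t\leqslant T$. Let $P$ be a polynomial approximating $\max(\cdot,0)$ on this interval, and replace $M_+$ by $P(M)$ everywhere. As the approximation error tends to zero, the modified iterates tend to the original ones, by induction on $t$. For a suitable $P$, conditions (a) and (b) therefore hold for
    \begin{align}
        y^{t+1}=y^t+\eta\big(b-\mathcal{A}P(M(y^t))\big),\qquad \widehat X=P(M(y^T)),\qquad \widehat\opt=\frac{\ip{b}{y^T}-\frac12\tr\widehat X^2}{\tau}.\label{eq:poly}
    \end{align}

    It remains to implement \eqref{eq:poly}. Let $s_k=(y_k,b_k,1_{k=0})$, where $y_0=-\tau$ never changes, so that $M=\sum_{k=0}^m y_kA_k$. Write $P(x)=\sum_{l=0}^La_lx^{L-l}$. The copy anchored at $j'$ runs Horner's rule on the unit vector $e_{j'}$:
    \begin{align*}
        u^0=a_0e_{j'},\qquad u^l=Mu^{l-1}+a_le_{j'}.
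    \end{align*}
    This has the form \eqref{eq:layer}, with $t^l_{jj'}=(u^l_j,1_{j=j'})$ and messages $y_k(A_k)_{ji}u^{l-1}_i$. The result $u^L$ is column $j'$ of $P(M)$. With $f=(A_k)_{jj'}u^L_j$, the sum in \eqref{eq:share} equals $\ip{A_k}{P(M)}$, so $p$ can perform the update of $y_k$. The outputs in \eqref{eq:poly} have the required form.
\end{proof}

The polynomials are evaluated on bounded sets, so they may be replaced by MLPs.

\subsection{Cacti and outerplanar graphs are exactly what is needed}

Our main result identifies the part of this computation that no architecture can avoid.

\begin{theorem}\label{thm:main}
    Let $\mathcal{F}$ be a minor-closed class of graphs.
    \begin{enumerate}
        \item[(a)] $\mathcal{F}$ determines $\gw$ if and only if it contains every cactus.
        \item[(b)] $\mathcal{F}$ determines $\vartheta$ if and only if it contains every outerplanar graph.
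        \item[(c)] If $\mathcal{F}$ omits an outerplanar graph, then there is $\varepsilon>0$ such that, for infinitely many $n$, there are connected $n$-vertex graphs $G\equiv_{\mathcal{F}}H$ with $\vartheta(G)\geqslant n^{\varepsilon}\vartheta(H)$.
    \end{enumerate}
\end{theorem}

The ``if'' direction of (b) also follows from~\citep{mrv24,rs24}, and we do not claim it as new. We obtain both ``if'' directions by unrolling the network.

\begin{proof}[Proof of the ``if'' directions]
    We show that, for any fixed $\eta,\tau,T,P$, the value $\widehat\opt$ in \eqref{eq:poly} is a fixed polynomial in the relevant homomorphism counts. The claim then follows by applying Theorem~\ref{thm:network} to the SDPs of two equivalent graphs and letting $\delta\to0$.

    For \eqref{eq:gw} take $C=A$. Then $\gw(G)=\frac14(\hom(K_2,G)-\opt)$ and $M=\operatorname{Diag}(y)-\tau A$. We claim that $y^t_v$ is a fixed linear combination of the numbers of homomorphisms from rooted cacti that send the root to $v$. Expand $P(M)_{vv}$ into words in $\operatorname{Diag}(y)$ and $A$. A word with $k\geqslant3$ letters $A$ counts homomorphisms from a $k$-cycle through the root with rooted cacti attached to its vertices. For $k=2$ the cycle becomes an edge, for $k=0$ it becomes a vertex, and for $k=1$ the word contributes zero. The claim follows by induction on $t$. The same expansion applies to $\tr\widehat X^2$.

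    For \eqref{eq:theta} take $C=-J$, and use the constraint matrix $e_ue_v^T+e_ve_u^T$ for the edge $uv$. Then $M=\lambda I+Y+\tau J$ with $Y$ supported on the edges, and the update is
    \begin{align*}
        \lambda\leftarrow\lambda+\eta(1-\tr P(M)),\qquad Y\leftarrow Y-2\eta\,A\circ P(M),
    \end{align*}
    where $\circ$ is the entrywise product. An \emph{arc diagram} is a graph $F$ with its vertices on a line and its edges drawn as non-crossing arcs above the line. Let $W_F(u,v)$ count the homomorphisms to $G$ that send the first vertex to $u$ and the last to $v$. These matrices have the following properties.
    \begin{itemize}
        \item They include $I$ and $J$, and they are closed under products, by concatenating diagrams.
        \item $A\circ W_F$ is zero, or is obtained by joining the first and last vertices of $F$.
        \item $\tr W_F$ is zero, or is the homomorphism count of the outerplanar graph obtained by identifying those two vertices.
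    \end{itemize}
    By induction, $\lambda$ is a fixed polynomial in outerplanar homomorphism counts, and $Y$ is a linear combination of matrices $W_F$ with such polynomials as coefficients. Hence $\widehat\opt$ is such a polynomial too.
\end{proof}

The next three subsections prove the remaining assertions. We encode a system of parity equations on a base graph $B$ in such a way that the SDP detects whether it is solvable. We then show that any graph whose homomorphism counts detect this has a large cactus, or a large outerplanar graph, as a minor.

\subsection{Parity constructions}

The following is a version of the Cai--F\"urer--Immerman construction~\citep{cfi92}. Let $B$ be a connected graph with at least one edge. For $c:V(B)\to\FF$ put
\begin{align*}
    \Sigma_c(v)=\{\sigma\in\FF^{\partial(v)}:\sigma(\partial(v))=c(v)\},\qquad\text{where }\sigma(S)=\sum_{e\in S}\sigma_e.
\end{align*}

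\begin{definition}[Template]
    A \textbf{template} over $B$ consists of finitely many types $a$, each with a \textbf{home} $v_a\in V(B)$ and a \textbf{scope} $I_a\subseteq\partial(v_a)$, together with functions $g_{aa'}=g_{a'a}:\FF^{I_a\cap I_{a'}}\to\{0,1\}$ satisfying $g_{aa}(0)=0$. The graph $G_c$ has vertices $(a,\sigma|_{I_a})$ for $\sigma\in\Sigma_c(v_a)$. Vertices $(a,\sigma)$ and $(a',\sigma')$ are adjacent if $g_{aa'}(\sigma+\sigma')=1$, where the sum is taken on $I_a\cap I_{a'}$. We write $G_0$ for $c=0$, and $G_1$ when $c$ is the indicator of a fixed vertex $v_0$.
\end{definition}

\begin{definition}[Parity map, following \citep{roberson22}]
    A \textbf{parity map} from $F$ to a connected graph $B$ is a homomorphism $\varphi:F\to B$ together with a function $\pi:V(F)\to\FF$ such that, for every $x\in V(F)$ and $e\in\partial(\varphi(x))$, the number of edges at $x$ mapped to $e$ is $\pi(x)$ modulo 2. Its \textbf{degree} is $\sum_{\varphi(x)=v}\pi(x)\in\FF$. The map is \textbf{odd} if its degree is 1, and \textbf{even} otherwise.
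\end{definition}

We say that a vertex or an edge lies \emph{over} its image. The degree does not depend on $v$, because it equals the parity of the number of edges over any $e\in\partial(v)$. Odd maps are essentially Roberson's oddomorphisms, and the next lemma adapts his analysis to templates.

\begin{lemma}\label{lem:fourier}
    If $\hom(F,G_0)\ne\hom(F,G_1)$, then some minor of $F$ has an odd map to $B$.
\end{lemma}

\begin{proof}
    Group the homomorphisms by the type $a(x)$ given to each $x\in V(F)$, and put $\varphi(x)=v_{a(x)}$. Up to a positive factor independent of $c$, the size of a group is
    \begin{align*}
        \sum_{(\sigma_x)\in\prod_x\Sigma_c(\varphi(x))}\ \prod_{xy\in E(F)}g_{a(x)a(y)}(\sigma_x+\sigma_y).
    \end{align*}
    Expand each factor in the characters $(-1)^{\sigma_x(S_{xy})+\sigma_y(S_{xy})}$, where $S_{xy}\subseteq I_{a(x)}\cap I_{a(y)}$. Fix a term, and let $S_x$ be the symmetric difference of the sets $S_{xy}$ at $x$. The sum over $\sigma_x$ vanishes unless $S_x=\emptyset$ or $S_x=\partial(\varphi(x))$. Put $\pi(x)=0$ or $\pi(x)=1$ accordingly. A non-zero term depends on $c$ only through the sign $(-1)^{\sum_x\pi(x)c(\varphi(x))}$. Hence some non-zero term has $\sum_{\varphi(x)=v_0}\pi(x)=1$.

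    For this term, delete the edges with $S_{xy}=\emptyset$. A remaining edge either has $\varphi(x)=\varphi(y)$, or lies over an edge $e$ and has $S_{xy}=\{e\}$. Contract the edges of the first kind, adding up the values of $\pi$. The edges inside a contracted set cancel in the symmetric difference of its sets $S_x$, so the parity condition holds at every new vertex. Deleting parallel edges in pairs gives the required minor.
\end{proof}

Roberson asked whether an odd map from $F$ to $B$ forces $B$ to be a minor of $F$; see~\citep{roberson22,neuen24} for related results. We do not assume this. We prove the weaker statements that we need, starting from three elementary facts.

\begin{lemma}\label{lem:parity}
    \begin{enumerate}
        \item[(a)] A parity map restricts to the part of $F$ over any connected subgraph $R$ of $B$, with the same degree. This degree is the sum of the degrees of the components of that part.
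        \item[(b)] If $B$ is 2-connected, then $\varphi$ restricts to a parity map $(\varphi,\pi_D)$ on every block $D$ of $F$. We have $\pi(x)=\sum_{D\ni x}\pi_D(x)$, the degrees of the blocks add up to the degree of $F$, and odd blocks are 2-connected.
        \item[(c)] Let a multigraph with all vertex degrees even have its vertices divided into at least three cyclically ordered classes. Suppose that all edges join consecutive classes, and that each \emph{layer}, the set of edges between two consecutive classes, has odd size. Then some cycle has an odd number of edges in every layer.
    \end{enumerate}
\end{lemma}

\begin{proof}
    Part (a) is immediate. For (b), any two edges $e,e'\in\partial(v)$ lie on a common cycle of $B$. The edges of $F$ over this cycle form a subgraph with even vertex degrees. That subgraph decomposes into cycles, so its intersection with $D$ also has even vertex degrees. Hence a vertex of $D$ over $v$ has equally many edges of $D$ over $e$ and over $e'$, modulo 2. This defines $\pi_D$. Additivity holds because the blocks partition the edges. In an odd block the intersection above is non-empty, so the block contains a cycle.

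    For (c), decompose the edges into cycles. One of them has an odd number of edges in the first layer. Any two consecutive layers form an edge cut, which a cycle meets in an even number of edges.
\end{proof}

\subsection{Cacti are necessary for the Goemans--Williamson bound}

Fix $\ell\geqslant2$. We define two families of rooted cacti, both equal to a single vertex for $h=0$.
\begin{itemize}
    \item $\mathsf{C}_h$ is a cycle of length $\ell+1$ through the root, in which each of the $\ell$ remaining vertices is the root of a copy of $\mathsf{C}_{h-1}$.
    \item $B^{\mathrm{c}}_h$ is a cycle $w_0w_1\cdots w_{4\ell+4}$ with root $w_0$, in which every $w_i$ with $i\geqslant1$ is joined by a bridge to the root of its own copy of $B^{\mathrm{c}}_{h-1}$.
\end{itemize}
Every cactus is a minor of $\mathsf{C}_h$ for large $\ell$ and $h$. To see this, complete each bridge to a triangle, and attach a new triangle containing a new root. Then replace every vertex that carries several child cycles by a path along its parent cycle, with one child cycle at each vertex of the path. The result has the original cactus as a minor and is a minor of some $\mathsf{C}_h$.

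\begin{lemma}\label{lem:gw-gap}
    Let $h\geqslant1$, and let $B$ be $B^{\mathrm{c}}_h$ with a pendant vertex added at the root. There is a template over $B$ with $\gw(G_0)>\gw(G_1)$.
\end{lemma}

\begin{proof}
    All vertices of $B$ have one or three neighbors, and every edge has an end with three. The graph $G_c$ consists of the following parts.
    \begin{itemize}
        \item A vertex $o$.
        \item For each $e\in E(B)$, two adjacent vertices $(e,0)$ and $(e,1)$.
        \item For each $v\in V(B)$ and $\sigma\in\Sigma_c(v)$, a clique $Q_{v,\sigma}$ on $2|\partial(v)|$ new vertices. One of them is joined to $o$. For each $e\in\partial(v)$, a further one is joined to $(e,\sigma_e+1)$. The other $|\partial(v)|-1$ are called free.
    \end{itemize}
    This is a template. The vertex $o$ has empty scope, the type $e$ has scope $\{e\}$ and its home at an end with three neighbors, and each position in the cliques at $v$ is a type with scope $\partial(v)$.

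    The edges of $G_c$ are partitioned into the cliques $Q_{v,\sigma}$ and single edges. If $X$ is the Gram matrix of unit vectors $\xi_x$, a part $Q$ contributes $\frac14(|Q|^2-\|\sum_{x\in Q}\xi_x\|^2)$ to \eqref{eq:gw}. Thus $\gw(G_c)\leqslant\beta:=\frac14\sum_Q|Q|^2$, and $\beta$ does not depend on $c$. Equality holds exactly when the vectors can be chosen to sum to zero on every part.

    Suppose they are so chosen, and put $\psi=\xi_o$ and $z_e=\xi_{(e,0)}$. The ends of each single edge are antipodal, so the non-free vertices of $Q_{v,\sigma}$ carry $-\psi$ and $(-1)^{\sigma_e}z_e$. Hence
    \begin{align}
        \Big\|\psi-\sum_{e\in\partial(v)}(-1)^{\sigma_e}z_e\Big\|\leqslant|\partial(v)|-1\qquad(\sigma\in\Sigma_c(v)).\label{eq:clique}
    \end{align}
    At a leaf this says $z_e=(-1)^{c(v)}\psi$. At any other vertex, write $\partial(v)=\{e,e',e''\}$. The square of the left side is
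    \begin{align*}
        4-2\sum_{e\in\partial(v)}(-1)^{\sigma_e}\Big(\ip{\psi}{z_e}-(-1)^{c(v)}\ip{z_{e'}}{z_{e''}}\Big).
    \end{align*}
    Its average over $\Sigma_c(v)$ is 4, so by \eqref{eq:clique} it always equals 4. The three functions $(-1)^{\sigma_e}$ are linearly independent on $\Sigma_c(v)$. Therefore
    \begin{align}
        \ip{\psi}{z_e}=(-1)^{c(v)}\ip{z_{e'}}{z_{e''}}\qquad(e\in\partial(v)).\label{eq:xor}
    \end{align}

    We claim that if $e$ is the bridge above a copy $U$ of some $B^{\mathrm{c}}_i$, then $z_e=(-1)^{c(U)}\psi$, where $c(U)=\sum_{v\in U}c(v)$. This holds for $i=0$. For $i\geqslant1$, apply \eqref{eq:xor} and the induction hypothesis at each non-root vertex of the top cycle of $U$. The unit vectors of the two cycle edges there agree up to the sign contributed by that vertex and the copy below it. Multiplying these signs around the cycle and applying \eqref{eq:xor} at the root proves the claim. Comparing with the equation at the added pendant vertex gives $c(V(B))=0$. Hence $\gw(G_1)<\beta$.

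    For $c=0$, take $z_e=\psi$ for every $e$. The vector in \eqref{eq:clique} is $0$ at leaves and $\pm2\psi$ elsewhere, so the free vertices can cancel it. Hence $\gw(G_0)=\beta$.
\end{proof}

\begin{lemma}\label{lem:cactus-minor}
    Let $F$ be connected and have an odd map to $B^{\mathrm{c}}_h$. Then, for all $s,t\in V(F)$, not necessarily distinct, $F$ has a model of $\mathsf{C}_h$ whose root branch set contains $s$ and $t$.
\end{lemma}

\begin{proof}
    Call a connected graph \emph{$h$-rich} if it satisfies the conclusion. A connected graph with an $h$-rich subgraph is $h$-rich, since shortest paths from $s$ and $t$ to the subgraph can be added to the root branch set. We use induction on $h$. The case $h=0$ is trivial.

    Let $R_0=\{w_0\}$, and for $i\geqslant1$ let $R_i$ consist of $w_i$, its bridge and its copy of $B^{\mathrm{c}}_{h-1}$. For $i\geqslant1$, every odd component over $R_i$ is $(h-1)$-rich, by Lemma~\ref{lem:parity}(a) and induction. Contract every component over every $R_i$ to a vertex. We obtain a multigraph with cyclically ordered classes and layers of odd size. In each of the two layers next to it, a contracted component has an odd number of edges exactly when the component is odd.

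    Delete the edges of cycles contained in a single layer, including cycles of length two, until every layer is a forest. Layers are bipartite, so none of the parities just mentioned changes. By Lemma~\ref{lem:parity}(c), some cycle $Z$ has an edge in every layer. For $j=1,\ldots,2\ell+2$, choose a tree of the layer between classes $2j-1$ and $2j$ that contains an edge of $Z$. These trees are pairwise disjoint. Let $D_j$ be a leaf of the $j$th tree. It has exactly one edge in that layer, so it is an odd component and is $(h-1)$-rich. Join $D_j$ to $Z$ by a shortest path in the tree.

    Now undo the contractions. If $D_j$ lies on $Z$, take a model of $\mathsf{C}_{h-1}$ in $D_j$ whose root set contains the ends of both edges of $Z$ at $D_j$. Otherwise take one whose root set contains the end of the joining path, and add to that set the other components on the path. In this way $F$ has a model of a cycle of length $2\ell+2$ with a copy of $\mathsf{C}_{h-1}$ rooted at every vertex.

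    As $F$ is connected, we may enlarge the branch sets until they cover $V(F)$. The vertices $s,t$ then lie in at most two of the copies, so there are $\ell$ consecutive copies containing neither. Keep these, and merge all other branch sets into one root set. This is the required model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a), ``only if'']
    If $\mathcal{F}$ omits a cactus, it omits $\mathsf{C}_h$ for some $\ell\geqslant2$ and $h\geqslant1$. Take $G_0,G_1$ from Lemma~\ref{lem:gw-gap}. If $\hom(F,G_0)\ne\hom(F,G_1)$, then Lemmas~\ref{lem:fourier}, \ref{lem:parity}(a) and~\ref{lem:cactus-minor} show that $\mathsf{C}_h$ is a minor of $F$, so $F\notin\mathcal{F}$. Thus $G_0\equiv_{\mathcal{F}}G_1$, although their bounds differ.
\end{proof}

\subsection{Outerplanar graphs are necessary for the Lov\'asz number}

We now use graphs with two distinguished \textbf{poles}. Series composition identifies the second pole of one graph with the first pole of the next.
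\begin{itemize}
    \item $\mathsf{O}_0$ is an edge. $\mathsf{O}_h$ consists of two copies of $\mathsf{O}_{h-1}$ in series and an edge between the poles.
    \item $B^{\mathrm{o}}_0=\mathsf{O}_1$ is a triangle. $B^{\mathrm{o}}_h$ consists of disjoint copies $R_1,\ldots,R_5$ of $B^{\mathrm{o}}_{h-1}$, with poles $u_i,v_i$, and five edges $v_iu_{i+1}$ (indices modulo 5), called \textbf{links}. Its poles are $u_1$ and $v_5$.
\end{itemize}
Every outerplanar graph is a subgraph of a triangulated polygon, and hence of some $\mathsf{O}_h$. The graph $B^{\mathrm{o}}_h$ is 2-connected. It is built from single edges by series composition and by adding an edge between the poles.

The template in the next lemma is the conflict graph of a linear system, as used for example in~\citep{atserias19}.

\begin{lemma}\label{lem:theta-gap}
    There is a template over $B=B^{\mathrm{o}}_h$ for which $G_0$ and $G_1$ are connected, have the same order, and satisfy $\vartheta(G_0)>\vartheta(G_1)$.
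\end{lemma}

\begin{proof}
    The vertices of $G_c$ are the pairs $(v,\sigma)$ with $\sigma\in\Sigma_c(v)$. Distinct pairs with the same $v$ are adjacent. For an edge $e=uv$ of $B$, the pairs $(u,\sigma)$ and $(v,\sigma')$ are adjacent if $\sigma_e\ne\sigma'_e$. The claims on connectivity and order are clear.

    Let an optimal $X$ in \eqref{eq:theta} be the Gram matrix of vectors $\xi_{v,\sigma}$. For $S\subseteq\partial(v)$ put
    \begin{align*}
        \chi(v,S)=\sum_{\sigma\in\Sigma_c(v)}(-1)^{\sigma(S)}\xi_{v,\sigma}.
    \end{align*}
    Vectors with the same $v$ are orthogonal, so $\sum_v\|\chi(v,\emptyset)\|^2=1$. By Cauchy--Schwarz,
    \begin{align*}
        \vartheta(G_c)=\Big\|\sum_v\chi(v,\emptyset)\Big\|^2\leqslant|V(B)|,
    \end{align*}
    and equality forces all $\chi(v,\emptyset)$ to be one non-zero vector $\psi$. For $c=0$ the vertices $(v,0)$ are independent, so equality holds. We show that equality implies $c(V(B))=0$.

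    Two rules are available. First, by the definition of $\Sigma_c(v)$,
    \begin{align}
        \chi(v,\partial(v)\setminus S)=(-1)^{c(v)}\chi(v,S).\label{eq:complement}
    \end{align}
    Second, let $e=uv$. Among the vectors belonging to $u$ or $v$, those with $\sigma_e=0$ are orthogonal to those with $\sigma_e=1$. Hence there is a single linear map $\rho_e$ that fixes the former and negates the latter. It satisfies
    \begin{align}
        \rho_e\,\chi(w,S)=\chi(w,S\triangle\{e\})\qquad(w\in\{u,v\},\ S\subseteq\partial(w)).\label{eq:reflect}
    \end{align}

    Let $W$ be any subgraph arising in the construction of $B$, with poles $s,t$ and set of other vertices $W^\circ$. We claim that
    \begin{align}
        \chi(s,\partial(s)\cap E(W))=(-1)^{c(W^\circ)}\chi(t,\partial(t)\cap E(W)).\label{eq:poles}
    \end{align}
    For a single edge $e$, apply $\rho_e$ to $\chi(s,\emptyset)=\chi(t,\emptyset)$. When an edge $e$ is added between the poles, apply $\rho_e$ to \eqref{eq:poles}. In a series composition, the two parts partition the edges of $B$ at their common vertex, so \eqref{eq:complement} chains the two equations together. This proves the claim. For $W=B$, equations \eqref{eq:complement} and \eqref{eq:poles} give $\psi=(-1)^{c(V(B))}\psi$.
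\end{proof}

The last lemma is the main structural step. A cycle that winds around the five copies $R_i$ may cross them through even blocks, which need not contain any useful minor. We forbid such crossings by splitting each even block in two, and repair the cycle afterwards. The repair is in the spirit of Kotzig's rerouting of Euler tours~\citep{kotzig68}. Induction over pairs of roots was used for outerplanar minors in~\citep{hjmw20}.

\begin{lemma}\label{lem:outer-minor}
    Let $F$ be 2-connected and have an odd map to $B^{\mathrm{o}}_h$. Then, for all distinct $s,t\in V(F)$, there is a model of $\mathsf{O}_h$ in $F$ in which the branch sets of the two poles contain $s$ and $t$, respectively.
\end{lemma}

\begin{proof}
    For $h=0$, take a path from $s$ to $t$. Let $h\geqslant1$, and let $F_i$ be the part of $F$ over $R_i$. By Lemma~\ref{lem:parity}(b), each block of $F_i$ is odd or even, and the induction hypothesis applies to the odd ones. Steps 1--3 establish the following statement.
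    \begin{quote}
        ($*$) There are odd blocks $D_i$ of $F_i$, for $i=1,\ldots,5$, and a cycle of $F$ that meets each $D_i$ exactly in a path with at least one edge.
    \end{quote}

    \emph{Step 1: an auxiliary cycle.} Call a vertex of $F_i$ \emph{right} if it lies over $v_i$, and \emph{left} otherwise. Form a graph $\Gamma_i$ on the vertices of $F_i$ and some new \emph{block nodes}, with the following edges only.
    \begin{itemize}
        \item An odd block has one node, adjacent to all its vertices.
        \item An even block has one node adjacent to all its left vertices and another adjacent to all its right vertices. A node with no neighbors is omitted.
    \end{itemize}
    The graph $\Gamma_i$ arises from the vertex--block incidence forest of $F_i$ by splitting nodes, so it is a forest. Call its trees \emph{cells}. Let $\Gamma$ be the union of $\Gamma_1,\ldots,\Gamma_5$ and the edges of $F$ over links.

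    Consider the subgraph of $\Gamma$ formed by the edges over links and by the incidences $(x,D)$ with $\varphi(x)\in\{u_i,v_i\}$ and $\pi_D(x)=1$. All its vertex degrees are even. At a vertex $x$ over $u_i$ or $v_i$, the parity is $\pi(x)+\sum_{D\ni x}\pi_D(x)=0$. A block has an odd number of these incidences over each of $u_i,v_i$ if it is odd, and an even number over each if it is even.

    Consequently, contracting every cell gives a multigraph to which Lemma~\ref{lem:parity}(c) applies. Expand the resulting cycle along the unique paths in the cells. We obtain a cycle $Z$ of $\Gamma$ that has an odd number of edges over each link and meets every cell in one path or not at all. For each $i$, one of these paths in $\Gamma_i$ must run from a vertex over $u_i$ to a vertex over $v_i$. It passes from a left vertex to a right vertex, so it contains the node of an odd block. Call that block $D_i$.

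    \emph{Step 2: private vertices.} In each cell, take the path of $Z$ as the root. If the cell misses $Z$, take any one of its vertices of $F$ as the root. Every vertex of $F$ outside the roots has a parent, namely its neighbor toward the root, and this parent is a block node. Declare the vertex \emph{private} to that block. Thus no vertex is private to two blocks, and no private vertex lies on $Z$.

    Cells are trees. Hence, if a block node lies on $Z$, all its neighbors except the two next to it on $Z$ are private to its block. If it does not lie on $Z$, all its neighbors except its parent are private to its block.

    \emph{Step 3: a cycle of $F$.} We remove the block nodes from the cycle one block $D$ at a time. Each time we insert paths in $D$ whose inner vertices are private to $D$.
    \begin{itemize}
        \item If $D$ is odd, replace its node by any path in $D$ between the two neighbors of the node on the cycle. All other vertices of $D$ are private to $D$.
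        \item Suppose that $D$ is even and has exactly one node on the cycle. Apart from the two neighbors of this node, at most one vertex of $D$ fails to be private to $D$. A block stays connected when one vertex is deleted, so a suitable path exists.
        \item Suppose that $D$ is even and has both nodes on the cycle. Their four neighbors are distinct, since two are left and two are right, and all other vertices of $D$ are private to $D$. Deleting both nodes from the current cycle leaves two paths, with pairs of ends $\{p,q\}$ and $\{p',q'\}$. The block $D$ has at least four vertices, so it is 2-connected. It therefore contains two disjoint paths from $\{p,q\}$ to $\{p',q'\}$. However they pair up the ends, inserting them gives a single cycle.
    \end{itemize}
    No replacement discards any other part of the cycle. We end with a cycle $Z'$ of $F$. It meets $D_i$ only in the path inserted for $D_i$, because all vertices of $D_i$ other than the ends of that path are private to $D_i$. This proves ($*$).

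    \emph{Step 4: attaching $s$ and $t$.} The blocks $D_i$ are pairwise disjoint, and $N=Z'\cup D_1\cup\cdots\cup D_5$ is 2-connected. Join $s,t$ to $N$ by disjoint paths, ending at $s',t'$. Inside $N$, join $s',t'$ to $Z'$ by disjoint paths, ending at $s'',t''$. Each path of the second pair is trivial or stays in the block $D_i$ in which it starts. Hence at least three of the five blocks are disjoint from all four paths.

    Two of these three blocks lie along the same arc of $Z'$ between $s''$ and $t''$. By induction, each has a model of $\mathsf{O}_{h-1}$ with poles at the two ends of its intersection with $Z'$. That arc places the two models in series, and the other arc supplies the edge between the poles. Adding the paths from $s$ and $t$ to the pole branch sets completes the model of $\mathsf{O}_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b), ``only if'', and (c)]
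    If $\mathcal{F}$ omits an outerplanar graph, it omits some $\mathsf{O}_h$. Take $G_0,G_1$ from Lemma~\ref{lem:theta-gap}. If $\hom(F,G_0)\ne\hom(F,G_1)$, then Lemmas~\ref{lem:fourier} and~\ref{lem:parity}(b) give a 2-connected minor of $F$ with an odd map to $B^{\mathrm{o}}_h$. By Lemma~\ref{lem:outer-minor}, $F\notin\mathcal{F}$. Thus $G_0\equiv_{\mathcal{F}}G_1$, which proves (b).

    For (c) we use a closure argument of the kind developed in~\citep{seppelt24}. Let $G^\circ$ be $G$ with a loop at every vertex. Expanding $A+I$, or $(A+I)-I$, on each edge of $F$ gives
    \begin{align*}
        \hom(F,G^\circ)=\sum_{S\subseteq E(F)}\hom(F/S,G),\qquad \hom(F,G)=\sum_{S\subseteq E(F)}(-1)^{|S|}\hom(F/S,G^\circ).
    \end{align*}
    Parallel edges of the contraction $F/S$ can be ignored. A loop makes a term vanish in the first sum and can be ignored in the second. As $\mathcal{F}$ is minor-closed, $G\equiv_{\mathcal{F}}H$ is therefore equivalent to $G^\circ\equiv_{\mathcal{F}}H^\circ$.

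    Since $\hom(F,(G^{\boxtimes r})^\circ)=\hom(F,G^\circ)^r$, we get $G_0^{\boxtimes r}\equiv_{\mathcal{F}}G_1^{\boxtimes r}$ for all $r$. These graphs are connected and have $n=|V(G_0)|^r$ vertices. The ratio of their Lov\'asz numbers is $(\vartheta(G_0)/\vartheta(G_1))^r=n^\varepsilon$ for a fixed $\varepsilon>0$.
\end{proof}

\section{Comparison of architectures}

Theorem~\ref{thm:main} reduces a lower bound for an architecture to finding one excluded minor. Here all networks receive the graph $G$ as input. We rely on three published results.
\begin{itemize}
    \item Subgraph $k$-GNNs run an independent MPNN for each $k$-tuple of anchors and pool each copy separately. Their power equals that of homomorphism counts from the graphs that become forests after deleting at most $k$ vertices~\citep{zhang24}. The case $k=1$ is the design used in~\citep{zwl25}.
    \item Spectral invariant GNNs use the eigenspace projections of $A$ as pair features. Their power equals that of homomorphism counts from \emph{parallel trees}, which arise from trees by replacing each edge with internally disjoint paths~\citep{gai25}.
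    \item Every node-based Subgraph GNN in the sense of~\citep{zhang23} is at most as powerful as the test SSWL of that paper. This test starts from the coloring $\gamma(u,v)=1_{u=v}$ and refines $\gamma(u,v)$ by the multisets $\{\gamma(u,w):vw\in E(G)\}$ and $\{\gamma(w,v):uw\in E(G)\}$. It finally pools over $v$ and then over $u$.
\end{itemize}

\begin{corollary}\label{cor:arch}
    Subgraph $k$-GNNs, for any fixed $k$, and spectral invariant GNNs determine neither $\gw$ nor $\vartheta$. Node-based Subgraph GNNs in which each vertex $v$ can read its feature from the copy anchored at $v$ determine $\gw$. No node-based Subgraph GNN determines $\vartheta$. In each case the failure for $\vartheta$ is by a factor $n^{\Omega(1)}$.
\end{corollary}

\begin{proof}
    A cactus with $k+1$ disjoint triangles is not a minor of any graph that becomes a forest after $k$ deletions. Next, consider the triangle with a pendant edge at each vertex. This cactus has maximum degree three, so a graph containing it as a minor contains a subdivision of it. Parallel trees do not, because each of their cycles has at most two vertices of degree above two. Theorem~\ref{thm:main} therefore applies to both architectures.

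    For \eqref{eq:gw}, update \eqref{eq:share} reads only $t^L_{vv}$ at the constraint of $v$, and every copy can store $y_v$ at $v$. Theorem~\ref{thm:network} gives the positive statement.

    For SSWL, let the \emph{sun} be the outerplanar graph formed by a triangle and three further vertices, called ears, each adjacent to a different pair of its corners. We show that SSWL is bounded by homomorphism counts from graphs with no sun minor.

    For a graph $F$ with roots $s\ne t$, let $F^+$ be obtained by adding the edge $st$ and a new vertex adjacent to $s$ and $t$. If $s=t$, let $F^+=F$. Call $F$ \emph{thin} if $F^+$ has no sun minor. A union of thin graphs that pairwise share only their two roots has no sun minor. Indeed, deleting at most two vertices from the sun leaves a connected graph, apart from possibly one isolated ear whose two neighbors were deleted. In a model, the branch sets avoiding $s,t$ therefore lie in one member $F$ of the union, except possibly for that ear. The model then transfers to $F^+$.

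    It follows that thinness is preserved by gluing two graphs along their roots. It is also preserved by moving a root to a new pendant neighbor of itself, because the added part, together with the vertices added by $+$, has fewer than six vertices. When roots coincide in either operation, use instead that the sun is 2-connected and that identifying the roots of $F$ gives a minor of $F^+$.

    On rooted homomorphism matrices, these operations are the entrywise product and multiplication by $A$. (Graphs with loops contribute zero and are discarded.) The matrices $I$ and $J$ come from thin graphs. Fix two input graphs. By induction on the refinement rounds and polynomial interpolation, the indicator of each SSWL color is the same linear combination of thin homomorphism matrices in both. Pooling sums polynomials in their row sums. This counts homomorphisms from thin graphs glued at one vertex, and those have no sun minor. Theorem~\ref{thm:main}(c) completes the proof.
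\end{proof}

\begin{table}[htbp]
\centering
\caption{Which Architectures Determine Which SDP Bounds}
\label{tab:arch}
\begin{tabular}{lcc}
\toprule
Architecture & $\gw$ & $\vartheta$\\
\midrule
Independent anchored copies, any fixed number of anchors & no & no\\
Spectral invariant GNNs & no & no\\
Strongest node-based Subgraph GNNs (SSWL) & yes & no\\
Subgraph GNNs with shared constraint features (Definition~\ref{def:network}) & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:arch} summarizes the results. Its last two rows differ because the constraints of \eqref{eq:theta} are indexed by edges. Definition~\ref{def:network} stores a multiplier on every edge and uses it in every message across that edge, which node-based layers cannot do.

\section{Conclusion}

Anchoring replaces second-order folklore updates for semidefinite programs, as it does for strong branching, but the anchored copies must now communicate. Sharing one multiplier per constraint is enough for every SDP. For the two classical relaxations, the resulting computation is optimal on the scale of minor-closed homomorphism classes: the Goemans--Williamson bound needs exactly the cacti, and the Lov\'asz number needs exactly the outerplanar graphs. These results concern expressive power and the cost of a layer. They do not address training, or the least depth needed for a given accuracy.

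\end{document}
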